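\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\BWTs}{\ensuremath{\mathrm{BWT}(s)}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Lower Bounds for Compressing the Burrows-Wheeler Transform in Streaming Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Compressing the BWT in Streaming Models}
\institute{}
\maketitle

\begin{abstract}
A compressor based on the Burrows-Wheeler Transform sorts the characters of a string by context and hands them to a second stage, which usually makes one pass with little memory. We determine what this restriction on the second stage costs. Consider strings $s$ of length $n$ over an alphabet of constant size $\sigma$, and suppose the second stage's decoder is a deterministic one-tape streaming algorithm whose memory times passes is at most $\sigma^k/\log^3 n$. We prove that, whatever the encoder, some $s$ requires $nH_k(s)+\frac{\sigma+1}{2}\sigma^k\log(n/\sigma^k)-O(\sigma^k)$ bits, whereas the constant $\frac{\sigma-1}{2}$ suffices without streaming. If $nH_k(s)$ may have a constant coefficient greater than 1 and $\sigma^k\le n^{1-\epsilon}$, then an additive term $(1-o(1))\sigma^k\log(n/\sigma^k)$ is still required, whereas $O(\sigma^k)$ suffices without streaming. Both leading constants are attained with one-pass decoders that use $O(\log n)$ bits. The lower bounds also hold for deterministic streaming encoders that are lossless on all strings. When $\sigma^k=n^{o(1)}$, the constant $\frac{\sigma+1}{2}$ is forced even by the typical output of a random Markov source.
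\end{abstract}

\section{Introduction} \label{sec:intro}

Much of the appeal of the Burrows-Wheeler Transform~\cite{BW94} (BWT) lies in a division of labour. The transform does the expensive work of bringing together characters with the same context, after which a \emph{second stage} with very little memory can compress them. The paper \emph{Bounds for Compression in Streaming Models}~\cite{BCSM} makes this precise. It shows that no one-tape streaming algorithm with polylogarithmic memory and passes can compress every string $s$ well in terms of its $k$th-order empirical entropy $H_k(s)$. On the other hand, its Lemma~3.4 states that one pass and $O(\log n)$ bits of memory suffice to store \BWTs\ in, and recover it from, $3.4\,nH_k(s)+O(\sigma^k)$ bits, where $n$ is the length of $s$ and $\sigma$ is the size of the alphabet. We use two of the models considered there:
\begin{description}
\item[1. Standard:] The algorithm reads its input once, from left to right, and writes its output as it goes.
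\item[2. W-Streams:] The algorithm makes several passes over one tape, rewriting it in each pass~\cite{Ruh03}. The output is what the last pass writes. This includes the Standard model, and also read-only multipass algorithms that produce their output in the last pass.
\end{description}

Many upper bounds are known for particular second stages (see, e.g.,~\cite{Man01,KLV07,GM07}). Effros, Visweswariah, Kulkarni and Verd\'u~\cite{EVKV02} gave BWT-based codes whose redundancy on finite-memory sources is about $\frac{\sigma+1}{2}\log n$ bits per context, against Rissanen's~\cite{Ris84} general lower bound of $\frac{\sigma-1}{2}\log n$. The difference pays for saying where each context's characters end. Merhav~\cite{Mer93} proved that such a payment is necessary for sources whose statistics change at freely chosen points. In the BWT, however, these points are not free: they can be computed from the characters by backward search~\cite{FM05}. Thus his bound does not apply, and an unrestricted second stage does avoid the payment. Kaplan and Verbin~\cite{KV07} proved that several specific second stages are not optimal. The streaming lower bounds in~\cite{BCSM,Gag13} concern compressing $s$ itself, or computing and inverting the BWT. As far as we know, no lower bound above Rissanen's was known for streaming second stages in general.

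In this paper we ask, for each constant $\lambda\ge1$, how many bits beyond $\lambda nH_k(s)$ a streaming second stage must use in the worst case. Suppose its decoder is deterministic, the product of its memory and passes is at most $\sigma^k/\log^3 n$, and $\sigma^k\le n^{1-\epsilon}$. With $\Lambda=\sigma^k\log(n/\sigma^k)$, the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & \ sufficient without streaming\ \ & \ necessary and sufficient with streaming\\
\hline
$\lambda=1$\ \ & $\frac{\sigma-1}{2}\Lambda+O(\sigma^k)$ & $\frac{\sigma+1}{2}\Lambda\pm O(\sigma^k)$\\
$\lambda>1$\ \ & $O(\sigma^k)$ & $(1\pm o(1))\Lambda$
\end{tabular}
\end{center}
So a streaming second stage must pay in full for the boundaries between contexts, even though they are redundant. In particular, the coefficient $3.4$ in Lemma~3.4 of~\cite{BCSM} can be lowered to any $\lambda>1$, but the additive term must be corrected to $O(\sigma^k\log n)$: no algorithm achieves the stated $O(\sigma^k)$, with any constant coefficient. The lower bounds hold as well if it is the encoder that streams, provided it is deterministic and lossless on all strings, as the usual second stages are.

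After some preliminaries in Section~\ref{sec:prelims}, we give the upper bounds in Section~\ref{sec:standard}. Their decoders use one pass and $O(\log n)$ bits. So does the encoder for $\lambda>1$, while our encoder for $\lambda=1$ uses more memory. The lower bounds are our main contribution. In Section~\ref{sec:ws} we show that a streaming second stage does little better than coding a few long blocks of \BWTs\ separately. We then build strings whose context frequencies are highly redundant overall but almost all independent within each block. This gives the lower bound for $\lambda>1$ in Section~\ref{sec:low} and the one for $\lambda=1$ in Section~\ref{sec:high}. In Section~\ref{sec:markov} we show that, when $\sigma^k=n^{o(1)}$, almost every $k$th-order Markov source forces the constant $\frac{\sigma+1}{2}$.

\section{Preliminaries} \label{sec:prelims}

Let $s=s_1\cdots s_n$ be a string over $\Sigma=\{0,\ldots,\sigma-1\}$, where $\sigma\ge2$ is constant. We assume that $n$ is large and known to the encoder and decoder, and that $\sigma^k\le n$. Logarithms are to base 2 unless another base is shown. Put $s_0=s_{n+1}=\#$, a new smallest character, and take indices modulo $n+1$. The \emph{context} of $s_i$ is $s_{i-1}\cdots s_{i-k}$, written with the most recent character first. As in~\cite{BCSM}, \BWTs\ lists $s_1,\ldots,s_{n+1}$ in the lexicographic order of the strings $s_{i-1}\cdots s_{i-n}$. We use only that the BWT is one-to-one and sorts the characters by context, so our bounds for a given $k$ also hold for the Schindler Transform~\cite{Sch97} of any order at least $k$.

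For $w\in\Sigma^k$, the \emph{segment} $Y_w$ consists of the characters of $s$ with context $w$, in their order in \BWTs. The segments are substrings of \BWTs, except that $\#$ may interrupt one of them. Let $n_w=|Y_w|$ and let $f(aw)$ be the number of occurrences of $a$ in $Y_w$. We call $f$ the \emph{table} of $s$. The $k$th-order empirical entropy~\cite{Man01} is given by
\[nH_k(s)=\sum_w n_wH_0(Y_w)=\sum_{a,w}f(aw)\log\frac{n_w}{f(aw)}\,.\]
Cutting a string $y$ into parts $z$ gives $\sum|z|H_0(z)\le|y|H_0(y)$. By concavity, the logarithms of at most $\sigma^k$ positive integers with sum $O(n)$ add up to at most $\Lambda+O(\sigma^k)$, where $\Lambda=\sigma^k\log(n/\sigma^k)$ as above.

Let $d(y)$ be $|y|$ minus the frequency of the most common character in $y$. If $d=d(y)\ge1$ then every other character occurs at most $\min(d,|y|/2)$ times, so $|y|H_0(y)\ge d\max\{1,\log(|y|/d)\}$. Hence, for any integer $t\ge1$ and $\gamma_t=(2+\log t)/t$,
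\begin{align}
\log(2|y|)&\le\gamma_t\,|y|H_0(y) &&\text{if } d(y)\ge t, \label{eq:many}\\
d(y)\log|y|&\le|y|H_0(y)+t\log t &&\text{if } d(y)<t. \label{eq:few}
\end{align}

Elias' delta code~\cite{Eli75} is prefix-free and writes $x\ge1$ in $\log x+O(\log\log4x)$ bits. Arithmetic coding with the Krichevsky-Trofimov estimator~\cite{KT81} (KT) stores a string $y$ of known length at most $n$ in $|y|H_0(y)+\frac{\sigma-1}{2}\log|y|+O(1)$ bits, and both directions take one pass and $O(\log n)$ bits of memory. An unrestricted second stage can invert the BWT and code $s$ directly, which gives the following standard bounds.

\begin{proposition} \label{prop:offline}
With unrestricted memory, for any given $k$ we can store \BWTs\ in $nH_k(s)+\frac{\sigma-1}{2}\Lambda+O(\sigma^k)$ bits, or in $\lambda nH_k(s)+O(\sigma^k)$ bits for any constant $\lambda>1$.
\end{proposition}

\begin{proof}
For the first bound, write $s_1\cdots s_k$ and code the rest of $s$ with one KT estimator per context. For the second, fix a large constant $t$ and spend one bit per context to say whether $d(Y_w)\ge t$. If so, use KT; by~\eqref{eq:many} its overhead is $O(\gamma_t)\,n_wH_0(Y_w)$. If not, write the most common character and list the exceptions, giving in the delta code the occurrence of $w$ at which each appears. By~\eqref{eq:few} this takes at most $\lambda n_wH_0(Y_w)+O(1)$ bits. \qed
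\end{proof}

The De Bruijn graph has vertex set $\Sigma^k$. Each $(k+1)$-tuple $aw$ is an edge, with label $a$, from $w$ to the first $k$ characters of $aw$. A string that starts with $0^k$ corresponds to a walk of length $n-k$ from $0^k$, and its table says how often each edge is used. Call a positive integer function $f$ on the edges a \emph{full table} if it has sum $n-k$ and, for some vertex $v$, adding one edge from $v$ to $0^k$ would make every in-degree equal to the corresponding out-degree. By the BEST theorem~\cite{AB51}, in the form due to Whittle~\cite{Whi55}, the number of strings that start with $0^k$ and have this table is
\begin{equation} \label{eq:best}
N(f)=\tau(f)\prod_w\frac{n_w!}{\prod_a f(aw)!}\,,\qquad
\tau(f)=\sum_T\prod_{aw\in T}\frac{f(aw)}{n_w}>0\,,
\end{equation}
where $T$ ranges over the spanning trees of the De Bruijn graph directed towards $v$.

A \emph{necklace} is the set of rotations of a tuple. There are $O(\sigma^h/h)$ necklaces of $h$-tuples. The edges in a necklace of $(k+1)$-tuples form a cycle in the De Bruijn graph. We need the fact that the members of a necklace seldom agree on a given window.

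\begin{lemma} \label{lem:necklace}
Fix a window of $r\le h/2$ consecutive positions in $\{1,\ldots,h\}$. Call an $h$-tuple \emph{repeated} if, for some $0<j<h$, it agrees on the window with its rotation by $j$. At most $h\sigma^{h-r}$ tuples are repeated.
\end{lemma}

\begin{proof}
Fix $j$. Agreement means $e_i=e_{i+j}$ for the $r$ positions $i$ in the window, with indices modulo $h$. Each cycle of the map $i\mapsto i+j$ is a residue class modulo $\gcd(j,h)\le h/2$, so it meets the $h-r\ge h/2$ cyclically consecutive positions outside the window. The $r$ equations therefore form a forest on the positions, and they have $\sigma^{h-r}$ solutions. \qed
\end{proof}

\section{The Standard model} \label{sec:standard}

We begin with the upper bounds that our lower bounds will match. Like all such analyses since~\cite{Man01,EVKV02}, they rest on a partition of \BWTs. Cut it at the ends of the segments and around $\#$ and $s_1,\ldots,s_k$. This produces $k+1$ single characters and at most $\sigma^k+1$ other \emph{pieces} $y$, with $\sum|y|H_0(y)\le nH_k(s)$.

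\begin{theorem} \label{thm:lambda UB}
For any constant $\lambda>1$, in the Standard model with $O(\log n)$ bits of memory, we can encode and decode \BWTs\ using
\[\lambda nH_k(s)+\Lambda+O\!\left(\sigma^k\log\log(4n/\sigma^k)+\log n\right)\]
bits, simultaneously for all $k$ with $\sigma^k\le n$.
\end{theorem}

\begin{proof}
Fix a large constant $t$. The encoding is a sequence of phrases, each describing a string $z$ with at most $2t$ runs. A phrase starts with a flag and $|z|$ in the delta code. A \emph{run phrase} then gives the only character of $z$, for a total of $\log|z|+O(\log\log4|z|)$ bits. A \emph{general phrase} gives the frequencies of the characters and, in the delta code, the rank of $z$ among the strings with those frequencies and at most $2t$ runs. It takes at most $|z|H_0(z)+C\log(2|z|)$ bits, where $C$ depends only on $\sigma$. Such strings can be enumerated in run-length form with $O(t\log n)$ bits of memory, so phrases can be decoded in that much memory.

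The encoder reads chunks of $2t$ maximal runs; the last chunk may have fewer. For each chunk it tries all bit strings in order of length, and outputs the first that decodes to the chunk. One of length $O(t\log n)$ exists, so this too takes $O(\log n)$ bits of memory.

It remains to exhibit one short sequence of phrases that respects the chunks. If a piece $y$ has $d(y)<t$, we use a run phrase for each of its runs. At most $d(y)+1$ of these consist of the most common character, and the others cost $O(1)$ bits together. By~\eqref{eq:few} the total is at most $|y|H_0(y)+\log|y|+O(\log\log4|y|)$.

If $d(y)\ge t$, we cut $y$ at the ends of the chunks and use general phrases. Each part $z$ other than the first and last has $2t$ runs, so $d(z)\ge t$. We apply~\eqref{eq:many} to each such $z$, and to $y$ for the first and last parts. The total is at most $(1+3C\gamma_t)|y|H_0(y)$, and $1+3C\gamma_t\le\lambda$ for large $t$. Summing over the pieces and using concavity proves the bound. \qed
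\end{proof}

The next bound is essentially that of Effros et al.~\cite{EVKV02}, with an optimized partition as in~\cite{FGMS05} and with the input processed in chunks as in~\cite{BCSM}. We make no attempt to minimize the encoder's memory.

\begin{theorem} \label{thm:one UB}
Let $1\le b\le n+1$. In the Standard model, with $O(b\log n)$ bits of memory for encoding and $O(\log n)$ for decoding, we can encode and decode \BWTs\ using
\[nH_k(s)+\tfrac{\sigma+1}{2}\Lambda+O\!\left(\sigma^k+(k+n/b)\log n\right)\]
bits, simultaneously for all $k$ with $\sigma^k\le n$.
\end{theorem}

\begin{proof}
The encoder reads chunks of $b$ characters. For each it chooses and writes an integer $0\le j\le\log n$, and cuts the chunk into parts, with $\#$ a part by itself. For each part $z$ it writes a flag for $\#$, then $\lfloor|z|/2^j\rfloor$ in unary and $|z|\bmod2^j$ in $j$ bits, and then the KT code of $z$ unless $z=\#$. It finds the cheapest choice by dynamic programming.

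One choice is $j=\lfloor\log(n/\sigma^k)\rfloor$ with cuts at the ends of the pieces. Then there are at most $\sigma^k+O(k+n/b)$ parts, and the quotients add up to $O(\sigma^k)$. Up to the stated error, the lengths take $\Lambda$ bits and the KT codes take $nH_k(s)+\frac{\sigma-1}{2}\Lambda$ bits. \qed
\end{proof}

\section{The W-Streams model} \label{sec:ws}

For the lower bounds, a W-Streams algorithm with $M$ bits of memory and $p$ passes is a deterministic machine with at most $2^M$ configurations. In each pass it reads the whole of the old tape and writes a new one, both from left to right and one symbol at a time. The configuration records whether the end of the old tape has been reached. We do not limit the tape's length or the running time, and the program may depend on $n$, $k$ and the number of the pass.

\begin{definition} \label{def:stage}
A second stage is an encoder that maps each \BWTs\ to a string of $\ell(s)$ bits, together with a decoder that maps this string back to \BWTs. It is \emph{$(M,p)$-streaming} if at least one of the following holds:
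\begin{enumerate}
\item the decoder is a W-Streams algorithm with $M$ bits of memory and $p$ passes;
\item the encoder is such an algorithm, and is one-to-one on all strings that consist of $n$ characters from $\Sigma$ and one $\#$.
\end{enumerate}
\end{definition}

From now on we assume $k\ge1$ and $M\ge\log n$. Our bounds have the error term
\[\Delta=k\sqrt{\sigma^k\,Mp\log n}\,,\]
which is at most $\sigma^k$ when $Mp\le\sigma^k/\log^3n$. The first lemma puts the cut-and-paste argument from Theorems~4.2 and~4.3 of~\cite{BCSM} into the form of a Kraft inequality.

\begin{lemma} \label{lem:product}
For any $(M,p)$-streaming second stage there is a function $Q\ge0$ on strings, with $\sum_XQ(X)\le1$, such that for every $s$ and every factorization $\BWTs=X_1\cdots X_B$,
\[\ell(s)\ge\sum_{i=1}^B\log\frac1{Q(X_i)}-O(BMp)\,.\]
\end{lemma}

\begin{proof}
If the encoder streams, divide its first pass into $B$ time intervals so that it reads $X_i$ during the $i$th. What it writes during these intervals is a factorization of the next tape, according to which we divide the second pass, and so on. If the decoder streams, do the same backwards, starting from the last pass, in which it writes $X_1\cdots X_B$. Either way we obtain a factorization $z_1\cdots z_B$ of the encoding. The \emph{description} of $X_i$ consists of $z_i$, the $2p$ configurations at the ends of the $i$th intervals, the length $|X_i|$, and a bit saying whether $X_i$ contains $\#$.

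Suppose $X$ and $X'$ have the same description, perhaps in different runs. In every pass of the run containing $X$, replace the interval for $X$ by that for $X'$. The configurations match, so we get a valid run in which $X$ is replaced by $X'$ and the encoding is unchanged. Since the decoder is deterministic, or the encoder is one-to-one, $X=X'$.

Let $\kappa(X)$ be the least length of $z_i$ in any description of $X$, or $\infty$ if there is none. For each $j$, at most $2^{j+O(Mp)}$ strings have $\kappa(X)=j$. There are at most $(\sigma+1)^{n+2}$ strings to consider, so those with $\kappa(X)>(n+2)\log(\sigma+1)$ contribute at most 1 to $\sum_X2^{-\kappa(X)}$. This sum is therefore $O(n)\,2^{O(Mp)}=2^{O(Mp)}$. Let $Q(X)$ be $2^{-\kappa(X)}$ divided by the sum, and note that $\ell(s)=\sum|z_i|\ge\sum\kappa(X_i)$. \qed
\end{proof}

We always use the same factorization. Suppose $Mp\le\sigma^k\log n$ and let
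\[r=\left\lfloor\frac12\log_\sigma\frac{\sigma^k\log n}{Mp}\right\rfloor.\]
Then
\begin{equation} \label{eq:r}
0\le r\le k/2\,,\qquad \sigma^r\log n\le\sigma^rMp\le\Delta\,,\qquad k\sigma^{k-r}\log n\le\sigma\Delta\,.
\end{equation}
All our hard strings start with $0^k$. For such a string, \BWTs\ is $0^k$ followed by the segments in lexicographic order, with $\#$ inserted. For $u\in\Sigma^r$, the contexts that start with $u$ form \emph{block} $u$. Let $X_u$ be the corresponding substring of \BWTs, with the leading $0^k$ assigned to the first block. Let $\bY_u$ be the list of the block's segments, and let $F_u$ be the restriction of the table to edges $aw$ with $w$ in the block.

The list $\bY_u$ determines $F_u$. The string $X_u$, after we delete $\#$ and the leading $0^k$, gives only the concatenation of the segments. A \emph{hint scheme} is a procedure that, given $u$ and $X_u$, reads a self-delimiting bit string, the \emph{hint}, and returns a list of segments. We write $\mathrm{hint}(s)$ for the total length of the hints needed to recover all the $\bY_u$.

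\begin{lemma} \label{lem:hints}
Fix an $(M,p)$-streaming second stage with $Mp\le\sigma^k\log n$, and a hint scheme. There are functions $Q_u\ge0$ on lists of segments, each with sum at most 1, such that for every $s$ that starts with $0^k$,
\begin{equation} \label{eq:master}
\ell(s)\ge\sum_u\log\frac1{Q_u(\bY_u)}-\mathrm{hint}(s)-O(\Delta)\,.
\end{equation}
Let $Q_u(F)$ be the sum of $Q_u$ over the lists with counts $F$. If $s$ is random and each $F_u$ takes each value with probability at most $L^{-g_u}$, then with probability at least $1-1/n$,
\begin{equation} \label{eq:counts}
\sum_u\log\frac1{Q_u(F_u)}\ge\sum_ug_u\log L-2\Delta\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_u(\bY)$ be the sum of $Q(X)2^{-|h|}$ over the strings $X$ and hints $h$ from which the scheme returns $\bY$ for block $u$. By Kraft's inequality $Q_u$ has sum at most 1, and~\eqref{eq:master} follows from Lemma~\ref{lem:product} and~\eqref{eq:r}.

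At most $L^{g_u}/n^2$ values $F$ have $Q_u(F)>n^2L^{-g_u}$, so $F_u$ is one of them with probability at most $1/n^2$. A union bound over the $\sigma^r\le n$ blocks, with~\eqref{eq:r}, gives~\eqref{eq:counts}. \qed
\end{proof}

\section{Strings with low entropy} \label{sec:low}

The hard strings in~\cite{BCSM} repeat one De Bruijn cycle. They are easy for a second stage, because all their contexts are equally frequent. We use many short cycles instead, each repeated its own number of times. That number is then the length of up to $k$ runs in \BWTs, but these runs lie far apart. We connect the cycles by the classical cycle-joining method for De Bruijn sequences (see~\cite{Fre82}).

\begin{theorem} \label{thm:low LB}
For any $(M,p)$-streaming second stage with $Mp\le\sigma^k\log n$, there is a string $s$ with
\[nH_k(s)=O\!\left(\frac{\sigma^k\log n}{k}\right)\qquad\text{and}\qquad
\ell(s)\ge\Lambda-O\!\left(\frac{\sigma^k\log n}{k}+\Delta\right).\]
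\end{theorem}

\begin{proof}
Let $L=\lfloor n/(3\sigma^k)\rfloor$. If $L<\sigma$ then $\Lambda=O(\sigma^k)$ and $s=0^n$ will do, so assume $L\ge\sigma$. Write a context as $va$, with $v\in\Sigma^{k-1}$ and $a\in\Sigma$. Its \emph{rotation edge} is the one labelled $a$, which leads to $av$. The rotation edges form one cycle for each of the $m=O(\sigma^k/k)$ necklaces of $k$-tuples. For each necklace $C\ne\{0^k\}$, choose $x_C$ independently and uniformly from $\{L,\ldots,2L-1\}$, and take $x_C$ copies of its cycle. Add copies of the loop at $0^k$ until there are $n-k$ edges; this takes at least $n/3-k\ge\sigma$ copies.

For $a\ne a'$, the \emph{switch} at $\{va,va'\}$ replaces one copy each of $va\to av$ and $va'\to a'v$ by $va\to a'v$ and $va'\to av$. It preserves all degrees and links the necklaces of $va$ and $va'$. Every edge that is not a rotation edge arises from a switch, and the De Bruijn graph is connected. So we can fix $m-1$ switches, independent of the $x_C$, that form a spanning tree on the necklaces. We apply them and call the contexts involved \emph{special}. Each context is in at most $\sigma-1$ switches, so a copy of every rotation edge survives. The multigraph is thus connected and balanced. Let $s$ be $0^k$ followed by the labels of an Euler tour from $0^k$.

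If $va$ is not special then $Y_{va}$ is a run of $a$s. If it is special then $Y_{va}$ has at most $\sigma-1$ other characters, so it contributes $O(\log n)$ to $nH_k(s)$. There are fewer than $2m$ special contexts, so $nH_k(s)=O(m\log n)$.

The hints give $n_w$ for each $w$ that is special or immediately precedes a special context. Lexicographically consecutive contexts end in different characters. Hence any other segment is a run followed by a different character or by the end of its block, and we can recover the segments from left to right. Thus $\mathrm{hint}(s)=O(m\log n)$.

Apply Lemma~\ref{lem:necklace} with $h=k$ and the first $r$ positions as the window. Let $g_u$ be the number of contexts in block $u$ that are neither repeated nor $0^k$. These contexts lie in distinct necklaces, and $n_w=x_C$ for $w\in C$, so $F_u$ takes each value with probability at most $L^{-g_u}$. Also $\sum_ug_u\ge\sigma^k-k\sigma^{k-r}-1$. Since $Q_u(\bY_u)\le Q_u(F_u)$, Lemma~\ref{lem:hints} and~\eqref{eq:r} show that, with probability at least $1-1/n$,
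\[\ell(s)\ge\sigma^k\log L-O(m\log n+\Delta)\,.\]
Finally, $\sigma^k\log L=\Lambda-O(\sigma^k)$ and $k\le\log n$. \qed
\end{proof}

If $Mp\le\sigma^k/\log^3n$ and $\sigma^k\le n^{1-\epsilon}$, then $k\to\infty$ and $\Lambda=\Theta(\sigma^k\log n)$. In this range Theorem~\ref{thm:low LB} gives $\ell(s)\ge\lambda nH_k(s)+(1-o(1))\Lambda$ for every constant $\lambda$, which matches Theorem~\ref{thm:lambda UB}. With the resources considered in~\cite{BCSM}, it reads as follows.

\begin{corollary} \label{cor:lemma}
Let $c,\epsilon>0$ be constants with $c+\epsilon<1$, and let $k=\lceil(c+\epsilon)\log_\sigma n\rceil$. For any second stage whose decoder works deterministically in the W-Streams model with $O(n^c)$ bits of memory and $\log^{O(1)}n$ passes, there is a string $s$ with $nH_k(s)=O(\sigma^k)$ and
\[\ell(s)\ge(1-c-\epsilon)\,\sigma^k\log n-O(\sigma^k)\,.\]
\end{corollary}

Hence the bound stated in Lemma~3.4 of~\cite{BCSM} is too small by a factor of $\Theta(\log n)$ on these strings, although by Proposition~\ref{prop:offline} it is achievable without streaming. The conclusion drawn there from the lemma, that the BWT cannot be computed or inverted on one tape with polylogarithmic resources, is unaffected: Theorem~\ref{thm:lambda UB} serves equally well in its proof.

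\section{Strings with high entropy} \label{sec:high}

For $\lambda=1$ we force the second stage to pay for nearly all $\sigma^{k+1}$ entries of the table, although the degree constraints leave only about $(\sigma-1)\sigma^k$ of them free. The segments are no longer runs, so we must first show that short hints still locate their ends.

For $R\ge2$, call a full table $f$ \emph{$R$-regular} if
\begin{enumerate}
\item any two entries other than $f(0^{k+1})$ are within a factor of $R$ of each other, and
\item whenever $w\ne0^k$ and its lexicographic successor $w'$ start with the same character, some $a$ has $|f(aw)/n_w-f(aw')/n_{w'}|\ge1/R$.
\end{enumerate}
For such a table, keeping a single tree in~\eqref{eq:best} gives
\begin{equation} \label{eq:tau}
\tau(f)\ge(\sigma R)^{-\sigma^k}/n\,.
\end{equation}
We locate each boundary by maximizing a cumulative sum, a standard method of change-point estimation (see, e.g.,~\cite{Hin70}). The segments of a BWT are not independent random arrangements, but~\eqref{eq:tau} lets us compare them with such arrangements.

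\begin{lemma} \label{lem:boundaries}
For each $R\ge2$ there is a hint scheme with the following property. If $f$ is $R$-regular and $s$ is uniform among the $N(f)$ strings that start with $0^k$ and have table $f$, then $\mathrm{hint}(s)=O(\sigma^k\log R+\sigma^r\log n)$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Write $\mathrm{occ}(a,y)$ for the number of occurrences of $a$ in $y$, and let
\[Z_w=\max_{a,y}\frac{\bigl|\mathrm{occ}(a,y)-|y|\,f(aw)/n_w\bigr|}{|y|^{2/3}}\,,\]
where $y$ ranges over the nonempty prefixes and suffixes of $Y_w$. Suppose first that the $Y_w$ were independent uniform arrangements of their characters. Hoeffding's inequality~\cite{Hoe63} says that the number of $a$s among $j$ characters sampled without replacement differs from its mean by at least $x$ with probability at most $2e^{-2x^2/j}$. We would then have $\Pr[Z_w>z]\le4\sigma\sum_{j\ge1}e^{-2z^2j^{1/3}}$, so $\Ex Z_w=O(1)$ and $\Ex\prod_w(1+Z_w)=2^{O(\sigma^k)}$.

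The segments and the position of $\#$ determine $s$. By~\eqref{eq:best}, each list of segments is therefore at most $(n+1)/\tau(f)$ times as likely under the true distribution as under the independent one. By~\eqref{eq:tau} and Markov's inequality, with probability at least $1-1/n$,
\begin{equation} \label{eq:Z}
\sum_w\log(1+Z_w)=O(\sigma^k\log R+\log n)\,.
\end{equation}

The hint for a block starts with the least entry $A$ of $f$ other than $f(0^{k+1})$, in $O(\log n)$ bits. Suppose we know where $Y_w$ starts, and the next context $w'$ is in the same block. If $w=0^k$, or if $w$ and $w'$ start with different characters, the hint gives $n_w$ in full. This happens at most $\sigma$ times in all.

Otherwise the hint gives the following, in $O(\log R)$ bits:
\begin{itemize}
\item a character $a$ as in the second condition of regularity, and the sign $\xi\in\{1,-1\}$ of $f(aw)/n_w-f(aw')/n_{w'}$;
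\item a multiple $\rho$ of $1/(3R)$ that lies between these two ratios, at distance at least $1/(3R)$ from each;
\item the integer $j=\lceil n_w/A\rceil\le\sigma R+1$, for which $n_w\le jA\le n_w+n_{w'}$.
\end{itemize}
For $0\le i\le jA$ let $S_i=\xi\,(\mathrm{occ}(a,y_i)-\rho i)$, where $y_i$ is the prefix of $Y_wY_{w'}$ of length $i$. The scheme can compute these sums and the first index $i^*$ at which they are largest.

Let $d=|i^*-n_w|$. Since $S_{i^*}\ge S_{n_w}$, the number of $a$s in the last $d$ characters of $Y_w$ (if $i^*<n_w$), or in the first $d$ characters of $Y_{w'}$ (if $i^*>n_w$), differs by at least $d/(3R)$ from $d$ times that segment's ratio. Hence $d\le(3R\max\{Z_w,Z_{w'}\})^3$. The hint finally gives $i^*-n_w$, as a sign and the delta code of $d+1$, in $O(\log R+\log(1+Z_w)+\log(1+Z_{w'}))$ bits. This determines $n_w$. Summing over $w$ and using~\eqref{eq:Z} completes the proof. \qed
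\end{proof}

We now perturb a table along necklaces. For a necklace $C\ne\{0^{k+1}\}$ of $(k+1)$-tuples, let $\chi_C$ be 1 on the edges in $C$, $-|C|$ on the loop $0^{k+1}$, and 0 elsewhere. Adding $\chi_C$ to a table changes neither its sum nor any difference between in-degree and out-degree. The $\chi_C$ are linearly independent. A \emph{box of side $L$} is a set of the form
\[\Bigl\{f_0+\sum_Cx_C\chi_C\ :\ x_C\in\{0,\ldots,L-1\}\text{ for each }C\Bigr\}\,.\]

\begin{lemma} \label{lem:box}
Fix an $(M,p)$-streaming second stage with $Mp\le\sigma^k\log n$, and a box of side $L\ge1$ that consists of $R$-regular full tables. Choose $f$ uniformly from the box, and then $s$ uniformly among the strings that start with $0^k$ and have table $f$. With probability at least $1-3/n$,
\[\ell(s)\ge nH_k(s)+\sigma^{k+1}\log L-\tfrac{\sigma-1}{2}\Lambda-O(\sigma^k\log R+\Delta)\,.\]
\end{lemma}

\begin{proof}
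We use Lemma~\ref{lem:hints} with the scheme of Lemma~\ref{lem:boundaries}, and write $Q_u(\bY_u)=Q_u(F_u)\,Q_u(\bY_u\mid F_u)$. Each of the following three estimates fails with probability at most $1/n$.

First, $\mathrm{hint}(s)=O(\sigma^k\log R+\Delta)$, by Lemma~\ref{lem:boundaries} and~\eqref{eq:r}.

Second, apply Lemma~\ref{lem:necklace} with $h=k+1$ and positions $2,\ldots,r+1$ as the window. Let $g_u$ be the number of edges $aw$, with $w$ in block $u$, that are not repeated. They lie in distinct necklaces and none of them is $0^{k+1}$, so their entries are independent and each is uniform on $L$ values. Since $\sum_ug_u\ge\sigma^{k+1}-(k+1)\sigma^{k+1-r}$ and $L\le n$, inequalities~\eqref{eq:counts} and~\eqref{eq:r} give
\[\sum_u\log\frac1{Q_u(F_u)}\ge\sigma^{k+1}\log L-O(\Delta)\,.\]

Third, for fixed $f$ the product $\prod_uQ_u(\bY_u\mid F_u)$ has sum at most 1 over all lists of segments with counts $f$. Each list comes from at most $n+1$ strings, so the expected value of the product is at most $(n+1)/N(f)$. By Markov's inequality,
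\[\sum_u\log\frac1{Q_u(\bY_u\mid F_u)}\ge\log N(f)-O(\log n)\,.\]

By Stirling's formula, the logarithm of the multinomial coefficient for $w$ in~\eqref{eq:best} is at least $n_wH_0(Y_w)-\frac{\sigma-1}{2}\log n_w-O(1)$. With~\eqref{eq:tau} and concavity, this gives
\[\log N(f)\ge nH_k(s)-\tfrac{\sigma-1}{2}\Lambda-O(\sigma^k\log R+\log n)\,.\]
Substituting these bounds into~\eqref{eq:master} proves the lemma. \qed
\end{proof}

To lose only $O(1)$ bits per context, we need a box of side $\Omega(n/\sigma^k)$ in which $R$ is constant.

\begin{theorem} \label{thm:high LB}
For any $(M,p)$-streaming second stage with $Mp\le\sigma^k\log n$, there is a string $s$ with
\[\ell(s)\ge nH_k(s)+\frac{\sigma+1}{2}\,\sigma^k\log\frac{n}{\sigma^k}-O(\sigma^k+\Delta)\,.\]
\end{theorem}

\begin{proof}
Let $A=\lfloor n/(5\sigma^{k+1})\rfloor$ and $L=\lfloor A/(36\sigma^2)\rfloor$. If $L=0$ then $n=O(\sigma^k)$ and the claim is trivial, so assume $L\ge1$. For an edge $e=e_0\cdots e_k$, let $q(e)$ be the number of $i$ with $e_i=e_{i+1}$, taking indices modulo $k+1$, and let $\varphi(e)=1+(q(e)\bmod3)$. Put $f_0(e)=A\varphi(e)$ for $e\ne0^{k+1}$, and choose $f_0(0^{k+1})$ to make the sum $n-k$. Since $\varphi$ is constant on necklaces, $f_0$ is balanced at every vertex.

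Consider the box of side $L$ at $f_0$. In each of its tables, the entries other than $f(0^{k+1})$ lie between $A$ and $4A$, and $f(0^{k+1})\ge n/5-k>0$. So these are full tables, and they satisfy the first condition of regularity for any $R\ge4$.

For the second condition, let $w=w_1\cdots w_k$. As a function of $a$, the value $q(aw)$ is a constant, plus 1 if $a=w_1$, plus 1 if $a=w_k$. Therefore
\[\{a:\varphi(aw)=\varphi(w_1w)\}=\{w_1,w_k\}\,.\]
Suppose $w\ne0^k$ and its successor $w'$ have the same first character. They have different last characters, so this set differs between them, and $f_0$ gives them different distributions. The ratios involved are fractions with denominators at most $3\sigma$, so for some $a$ they differ by at least $1/(9\sigma^2)$. Moving within the box adds at most $\sigma L$ characters to a segment of length at least $\sigma A$, which changes each ratio by at most $L/A\le1/(36\sigma^2)$. Hence every table in the box is $18\sigma^2$-regular.

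Now apply Lemma~\ref{lem:box}. We have $\sigma^{k+1}\log L=\sigma\Lambda-O(\sigma^k)$ and $\sigma-\frac{\sigma-1}{2}=\frac{\sigma+1}{2}$. \qed
\end{proof}

When $Mp\le\sigma^k/\log^3n$, Theorem~\ref{thm:one UB} with $b=n+1$ matches this bound to within $O(\sigma^k)$ bits, using a one-pass decoder with $O(\log n)$ bits of memory. If the encoder is also limited to one pass and $O(n^c)$ bits, we take $b=\lceil n^c/\log n\rceil$, and the two bounds still agree to within $O(\sigma^k)$ whenever $\sigma^k\ge n^{\max\{c,1-c\}+\epsilon}$.

\section{Markov sources} \label{sec:markov}

Rissanen's and Merhav's lower bounds hold for most sources, and not just for the worst one. Because Lemma~\ref{lem:box} applies to every box of regular tables, ours has a similar form. To draw a \emph{random Markov source} of order $k$, we choose for each context $w$ a distribution $\theta_w$ on $\Sigma$, independently and uniformly from the simplex. The source emits $0^k$ and then emits each further character according to the distribution for its context.

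\begin{theorem} \label{thm:markov}
Let $\epsilon>0$ be a constant and suppose $\sigma^k=n^{o(1)}$. Fix an $(M,p)$-streaming second stage with $Mp\le\sigma^k\log n$. If $s$ is emitted by a random Markov source of order $k$, then with probability $1-o(1)$,
\[\ell(s)\ge nH_k(s)+\left(\frac{\sigma+1}{2}-\epsilon\right)\sigma^k\log n-O(\Delta)\,.\]
\end{theorem}

\begin{proof}
Let $R=n^\eta$ for a small constant $0<\eta<1/4$. Call a table \emph{typical} if it is $R$-regular and all its entries are at least $n/R$. We first show that the table of $s$ is typical with probability $1-o(1)$.

Give the edge $aw$ the weight $\theta_w(a)$, and give a walk the product of its edges' weights. Each $\theta_w(a)$ has density at most $\sigma$, so $\Ex\,\theta_w(a)^{-1/2}\le2\sigma$. Along a simple path or cycle the weights are independent. Let $\beta=k/\log n=o(1)$. There are at most $\sigma^j$ simple cycles of length $j$, and by Markov's inequality each has weight below $\beta^j$ with probability at most $(2\sigma\sqrt\beta)^j$. There are at most $\sigma^{2k+2}$ simple paths of length at most $k+1$, and each has weight below $\beta^{k+1}$ with probability at most $(2\sigma\sqrt\beta)^{k+1}$. With probability $1-O(\sqrt\beta)$ none of these events occurs. Every walk decomposes into a simple path and simple cycles, so every walk of length $k+1$ then has weight at least $\beta^{2k+2}=n^{-o(1)}$.

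For such a source, whatever has been emitted so far, the next $k+1$ steps end with any given edge with probability at least $n^{-o(1)}$. By a Chernoff bound over disjoint groups of $k+1$ steps, with probability $1-o(1)$ all entries of the table are at least $n^{1-o(1)}\ge n/R$. This also gives the first condition of regularity.

The successive characters emitted in context $w$ are independent samples from $\theta_w$. We apply Hoeffding's inequality with a union bound over $a$, $w$ and the possible values $n_w\ge n^{3/4}$. With probability $1-o(1)$, every ratio $f(aw)/n_w$ is within $n^{-1/3}$ of $\theta_w(a)$. Moreover, $|\theta_w(0)-\theta_{w'}(0)|\ge2/R$ for all consecutive $w$ and $w'$, except with probability $O(\sigma^k/R)=o(1)$. This gives the second condition.

Next let $L=\lfloor n/R^3\rfloor$. Partition the integer functions on the edges into cosets of the lattice generated by the $\chi_C$, and tile each coset with boxes of side $L$. Consider a box that contains a typical table. Every member of the box differs from that table by at most $\sigma^{k+1}L$ in each entry, that is, by a factor of $1\pm\sigma^{k+1}/R^2=1\pm o(1/R)$. So all members are $2R$-regular full tables.

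Integrating over the $\theta_w$, each string that starts with $0^k$ and has table $f$ has probability
\[\prod_w\frac{(\sigma-1)!\,\prod_af(aw)!}{(n_w+\sigma-1)!}\,.\]
Hence $s$ is uniform given its table and, by~\eqref{eq:best}, a full table $f$ has probability
\[\tau(f)\prod_w\binom{n_w+\sigma-1}{\sigma-1}^{-1}.\]
All tables in our box have the same final vertex $v$, so $\tau$ is a sum over the same trees for all of them. Their probabilities thus agree to within a factor of $(1+o(1/R))^{O(\sigma^k)}=1+o(1)$. Conditioned on the table lying in this box, the bound of Lemma~\ref{lem:box} therefore fails with probability $O(1/n)$.

It follows that, with probability $1-o(1)$,
\[\ell(s)\ge nH_k(s)+\left(\sigma(1-3\eta)-\tfrac{\sigma-1}{2}-O(\eta)\right)\sigma^k\log n-O(\Delta)\,,\]
and we choose $\eta$ small enough in terms of $\epsilon$. \qed
\end{proof}

The term $\Delta$ is $o(\sigma^k\log n)$ as soon as $Mp=o(\sigma^k\log n/k^2)$. For one pass and $O(\log n)$ bits of memory, as in Lemma~3.4 of~\cite{BCSM}, this holds whenever $k\to\infty$, however slowly.

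We note, finally, two cases that our proofs do not cover. The first is a streaming encoder that is one-to-one only on genuine BWTs, paired with an unrestricted decoder; there the spliced input in Lemma~\ref{lem:product} need not be a BWT. The second is an algorithm that appends to a separate output stream in several passes, or that has several read-write tapes.

\end{document}
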